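# The Price of Predict-then-Optimize in Gaussian Mean–Variance Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a decision rule designed for one optimization problem can gain over predict-then-optimize, in which a single forecast is plugged into every problem. We consider mean–variance decisions over bounded sets, based on $T$ i.i.d. Gaussian returns on $m$ assets with unrestricted mean, and we compare worst-case regrets task by task.

If the covariance is known, plugging in the sample mean is within a factor $1/(\sqrt\varphi-1)=3.676\ldots$ of minimax, where $\varphi$ is the golden ratio. This holds for all constraints and costs, convex or not. As $m\to\infty$, no forecaster achieves a smaller factor.

If the covariance is only known to lie between $I/2$ and $2I$, the best possible factor over convex tasks with portfolios of norm at most $B$ is
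$$\Theta\big(1+\min\{B^2,\ m/T,\ T\}\big).$$
In particular, the unregularized sample Markowitz rule is minimax up to an absolute constant on every convex task when $m=O(T)$, even if the sample covariance is singular. When $B^2$ and $m/T$ exceed $T$, every forecaster loses a factor of order $T$ on some quadratic program.

## 1 Introduction

Many decisions in finance and operations are obtained by solving
$$\max_s\ \ \mu^\top s-\tfrac12 s^\top\Sigma s-c(s). \tag{1}$$
The mean $\mu$ and covariance $\Sigma$ must be learned from data. The known function $c$ describes the *task*: it encodes budgets, position limits, turnover limits and trading costs. *Predict-then-optimize* (PtO) forecasts $(\mu,\Sigma)$ and solves (1) with the forecast. An *end-to-end* rule maps the data to a decision in any way suited to $c$.

Our question is the following: *How much is lost by serving all tasks with one forecast, and what role does the covariance play in this loss?*

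The question comes from Tire et al. (2026). They add covariance tokens to a time-series foundation model, train it to output portfolios, and find regimes in which it beats PtO. Their Proposition 5.1 supports this with a two-asset example, in which the Bayes rule improves on plugging in the sample mean. That Bayes rule is itself a PtO rule with a shrunken forecast. Indeed, under any prior, plugging the posterior mean of $(\mu,\Sigma)$ into (1) is optimal for all tasks at once.

We therefore use a prior-free comparison. For each task, we divide the worst-case regret of a forecaster by the minimax regret of that task. The forecaster does not know the task, as is the case for a foundation model. Its competitor knows the task and has unlimited computation. Our contributions are:

- **A sharp universal constant.** For Gaussian returns with known covariance, this ratio is at most $3.676\ldots$ for the sample mean on every task. With $\varphi^5=11.09\ldots$ times as many samples, PtO is at least as good as the minimax rule in the worst case. Neither constant can be improved by any forecaster (Theorem 3.1).
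- **The price of an unknown covariance.** For $I/2\preceq\Sigma\preceq2I$ and convex tasks with $\|s\|\le B$, the optimal ratio is of order $1+\min\{B^2,m/T,T\}$ for all $m,T,B$ (Theorem 3.2). The upper bound extends to sub-Gaussian returns.
- **The minimax regret of each convex task.** In the same model, when $m\le T$ or $B\le1$, we express the minimax regret through localized Gaussian widths, up to absolute constants (Corollary 3.5).

In this model, then, an unbounded worst-case advantage over all forecasters arises only from uncertainty about the covariance. It also requires large positions and many more assets than observations.

## 2 Related Work

**Prediction and optimization.** Decision-focused training was developed by Donti et al. (2017) and Elmachtoub and Grigas (2022), among others. Plug-in rules have fast rates under margin conditions (Hu et al., 2022), and are asymptotically preferable in well-specified models of fixed dimension (Elmachtoub et al., 2023). Kitagawa and Tetenov (2018) prove rate optimality in terms of VC dimension. Gupta and Rusmevichientong (2021) exhibit high-dimensional instances on which plugging in performs poorly. Forecasts that serve many decision makers are studied, with additive guarantees, by Gopalan et al. (2022) and Kleinberg et al. (2023). Our guarantees are multiplicative and hold for each task at each sample size.

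**Optimality of least squares.** When a Gaussian mean is known to lie in a convex set, least squares can miss the minimax rate by a polynomial factor (Chatterjee, 2014). It is nevertheless admissible up to a constant, which Chen et al. (2017) reproved by a Bayesian argument. Rakhlin et al. (2017) show that misspecification can change minimax rates. Lecué and Mendelson (2013) prove optimality of empirical risk minimization under regularity conditions on the class. Our minimax lower bounds give Gaussian widths directly, without passing through packing numbers, so they need no such conditions.

**Covariance estimation for portfolios.** The weaknesses of sample Markowitz portfolios are well documented (Kan and Zhou, 2007; El Karoui, 2010). Standard remedies include shrinkage (Ledoit and Wolf, 2004) and constraints (Jagannathan and Ma, 2003; Fan et al., 2012). Abou Hamad et al. (2026) ask whether covariance models need to be trained under the downstream constraints. We are not aware of an earlier minimax comparison covering all convex tasks.

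**Techniques.** Inequality (2) below is classical preposterior analysis (Raiffa and Schlaifer, 1961). Proposition 3.4 uses standard localization (Bartlett et al., 2005) and a special case of the multiplier bound of Mendelson (2016), which we prove for completeness. The lower bound in Theorem 3.2 uses a conflict between estimating a vector and estimating its linear functionals, in the spirit of Cai et al. (2007).

## 3 Theoretical Results

### 3.1 Problem Setup

**Notation.** Vector norms are Euclidean, and $C$ denotes absolute constants that may change from line to line. For a compact set $A\subset\mathbb R^m$, let
$$\rho(A)=\max_{s\in A}\|s\|,\qquad w(A)=\mathbb E\max_{s\in A}\langle g,s\rangle,\quad g\sim N(0,I).$$
Put $\varphi=(1+\sqrt5)/2$ and $\Gamma_\star=1/(\sqrt\varphi-1)$.

**Tasks.** A task is a lower semicontinuous function $c:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ whose domain is bounded and has at least two points. Let $\mathcal C_B$ be the set of convex tasks with domain in $\{\|s\|\le B\}$. We write $U_{\mu,\Sigma}(s)$ for the objective in (1) and $V(\mu,\Sigma)$ for its maximum. The function $V$ is convex.

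**Regret.** Unless stated otherwise, the data $r_1,\dots,r_T$ are i.i.d. $N(\mu,\Sigma)$. A possibly randomized rule $\hat s$ has regret
$$\operatorname{Reg}(\hat s;\mu,\Sigma)=V(\mu,\Sigma)-\mathbb E\,U_{\mu,\Sigma}(\hat s).$$
With $\mathcal S=\{\Sigma:I/2\preceq\Sigma\preceq2I\}$, the minimax regrets for known and unknown covariance are
$$R_\Sigma(c)=\inf_{\hat s}\sup_{\mu\in\mathbb R^m}\operatorname{Reg}(\hat s;\mu,\Sigma),\qquad R(c)=\inf_{\hat s}\sup_{\mu\in\mathbb R^m,\,\Sigma\in\mathcal S}\operatorname{Reg}(\hat s;\mu,\Sigma).$$

The utility is affine in $\vartheta=(\mu,\Sigma)$. Conditioning on the data therefore shows that, under any integrable prior, every rule satisfies
$$\text{Bayes regret}\ \ge\ \mathbb E\,V(\vartheta)-\mathbb E\,V\big(\mathbb E[\vartheta\mid\text{data}]\big). \tag{2}$$
Both minimax regrets are finite, since the domain is bounded. They are positive by (2) with a Gaussian prior, since $V$ is not affine in $\mu$.

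**Forecasters.** A forecaster is a possibly randomized map from the data to $(\hat\mu,\hat\Sigma)$, with $\hat\Sigma\succeq0$, that does not depend on $c$. Its decision $\hat s_c$ maximizes $U_{\hat\mu,\hat\Sigma}$. All results hold for every measurable way of breaking ties. We write $\bar r$ for the sample mean and $S=T^{-1}\sum_i(r_i-\bar r)(r_i-\bar r)^\top$ for the sample covariance.

With unknown covariance, the *price* of a forecaster is
$$\sup_{c\in\mathcal C_B}\ \frac{\sup_{\mu\in\mathbb R^m,\,\Sigma\in\mathcal S}\operatorname{Reg}(\hat s_c;\mu,\Sigma)}{R(c)}.$$
Let $P(m,T,B)$ be its infimum over all forecasters.

**Table 1.** Summary of the optimal ratios, with $\Delta=\min\{B^2,m/T\}$.

| Covariance | Regime | Forecast | Ratio to minimax |
|---|---|---|---|
| Known | all tasks | $(\bar r,\Sigma)$ | at most $\Gamma_\star$, sharp as $m\to\infty$ |
| In $\mathcal S$ | $\mathcal C_B$, $\Delta\le1$ | $(\bar r,S)$ | $\Theta(1)$ |
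| In $\mathcal S$ | $\mathcal C_B$, $1\le\Delta\le T$ | $(\bar r,S)$ | $\Theta(\Delta)$ |
| In $\mathcal S$ | $\mathcal C_B$, $\Delta\ge T$ | $(\bar r,I)$ | $\Theta(T)$ |

### 3.2 Known Covariance via a Golden-Ratio Prior

We choose a prior under which the posterior mean has the same distribution as the sample mean has at a fixed parameter.

**Theorem 3.1.** *Let $\Sigma\succ0$ be known, and let $c$ be any task.*

*(a) At every $\mu$, the regret of the forecast $(\bar r,\Sigma)$ is at most $\Gamma_\star$ times the Bayes regret of any rule under the prior $N(\mu,\varphi\Sigma/T)$. In particular, it is at most $\Gamma_\star R_\Sigma(c)$.*

*(b) With $T'\ge\varphi^5T$ samples, its regret at every $\mu$ is at most the $T$-sample minimax regret $R_\Sigma(c)$.*

*(c) Both constants are sharp. Fix $\Gamma<\Gamma_\star$ and $1\le\alpha<\varphi^5$, let $\Sigma=I$, and let $m\ge m_0(\Gamma,\alpha)$. Every forecaster using $T$ samples has worst-case regret above $\Gamma R_I(c)$ on some convex task. Every forecaster using at most $\alpha T$ samples has worst-case regret above $R_I(c)$ on some convex task.*

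*Proof of (a) and (b).* Fix $\mu$ and suppress $\Sigma$. Let $Z\sim N(0,\Sigma/T)$ and $F(x)=\mathbb E\,V(\mu+xZ)$. The function $F$ is convex, and $F(x)\ge F(0)$ by Jensen's inequality.

Write the mean of $T'$ samples as $\mu+\sigma Z$, where $\sigma=\sqrt{T/T'}$, and let $\hat s$ be the plug-in decision. For all $x$,
$$V(\mu+xZ)\ \ge\ U_{\mu+xZ}(\hat s)=V(\mu+\sigma Z)+(x-\sigma)\langle Z,\hat s\rangle.$$
Hence $D=\mathbb E\langle Z,\hat s\rangle$ is a subgradient of $F$ at $\sigma$. The equality at $x=0$ gives
$$0\le\operatorname{Reg}(\hat s;\mu)=F(0)-F(\sigma)+\sigma D\le\sigma D. \tag{3}$$

Under the prior $N(\mu,\tau^2\Sigma/T)$, the posterior mean after $T$ samples is distributed as $\mu+\kappa(\tau)Z$, where
$$\kappa(\tau)=\tau^2/\sqrt{1+\tau^2}.$$
If $\sigma\le\kappa(\tau)$, then (2) and convexity bound the Bayes regret below by
$$F(\tau)-F(\kappa(\tau))\ \ge\ (\tau-\kappa(\tau))\,D. \tag{4}$$
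For (a), take $\sigma=1$ and $\tau^2=\varphi$, so that $\kappa(\tau)=1$. For (b), take $\tau^2=1/\varphi$. Then $\kappa(\tau)=\varphi^{-3/2}$ and $\tau-\kappa(\tau)=\varphi^{-5/2}$, and both are at least $\sigma$. ∎

Part (c) is proved in Appendix A.1. For later use, (3) and (4) with $\sigma=1$ also give
$$\mathbb E\,V(\mu+Z,\Sigma)-V(\mu,\Sigma)\le D\le\Gamma_\star R_\Sigma(c)\qquad\text{for all }\mu. \tag{5}$$

Since $c$ may cancel the quadratic term, the theorem covers linear and combinatorial optimization with Gaussian payoff estimates.

It also covers least squares. Let $K$ be compact and $Y\sim N(\mu,I)$, and measure a $K$-valued estimator by its excess risk $\mathbb E\|\hat s-\mu\|^2-\operatorname{dist}(\mu,K)^2$. Then the projection of $Y$ onto $K$ is within a factor $\Gamma_\star$ of minimax over $\mu\in\mathbb R^m$. Thus, among $K$-valued estimators, the polynomial gap found by Chatterjee (2014) disappears once misspecification is allowed.

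### 3.3 Unknown Covariance via Localized Gaussian Widths

**Theorem 3.2.** *For all $m,T\ge1$ and $B>0$,*
$$C^{-1}\big(1+\min\{B^2,m/T,T\}\big)\ \le\ P(m,T,B)\ \le\ C\big(1+\min\{B^2,m/T,T\}\big).$$
*The forecast $(\bar r,S)$ has price at most $C(1+\min\{B^2,m/T\})$, and $(\bar r,I)$ has price at most $CT$. The lower bound already holds for tasks with polyhedral constraints and quadratic trading costs.*

The preceding argument does not apply directly. The sampling error of $S$ is not Gaussian, and it can be much larger than the set $\mathcal S$ on which a prior must be supported. We instead show that the minimax regret controls the geometry of every set of nearly optimal portfolios,
$$A_{\mu,t}=\{s:U_{\mu,I}(s)\ge V(\mu,I)-t\}.$$

**Proposition 3.3.** *Let $c$ be a convex task, $R=R(c)$ and $M=\max\{m,T\}$. For every $\mu$ and every $t\ge R$, the set $A=A_{\mu,t}$ satisfies*
$$w(A)\le C\sqrt{TRt},\qquad \rho(A)\operatorname{diam}(A)\le C\sqrt{TRt},\qquad \rho(A)\,w(A)\le C\sqrt{MRt}.$$

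Near a portfolio $s$, a perturbation of the covariance acts like a perturbation of the mean proportional to $\|s\|$. Perturbations that are hard to detect can raise the expected optimal value by only $O(R)$ (Appendix A.2). We add up many of them along a random walk, using a Lagrange multiplier to keep the optimal portfolio away from the origin (Appendix A.3).

For the upper bound on regret, define
$$Q(c)=\inf\Big\{Q>0:\ \big(1+\rho(A_{\mu,t})\big)\,w(A_{\mu,t})\le\sqrt{TQt}\ \text{ for all }\mu\text{ and all }t\ge Q\Big\}.$$

**Proposition 3.4.** *Let $c$ be a convex task and $\Sigma\in\mathcal S$. Suppose $r_i=\mu+\Sigma^{1/2}x_i$, where the $x_i$ are i.i.d., centered and isotropic, with $\|\langle x_i,z\rangle\|_{\psi_2}\le K$ for all unit vectors $z$. Then $(\bar r,S)$ has regret at most $C_KQ(c)$, and $(\bar r,I)$ has regret at most $C_KTR(c)$. Here $C_K$ depends only on $K$, and $R(c)$ is still the Gaussian minimax regret.*

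The proof is in Appendix A.4.

*Proof of Theorem 3.2.* For $c\in\mathcal C_B$ we have $\rho(A)\le B$. Proposition 3.3 therefore gives, for $t\ge R$,
$$(1+\rho(A))\,w(A)\le C\big(1+\min\{B,\sqrt{m/T}\}\big)\sqrt{TRt}.$$
Consequently,
$$Q(c)\le C\big(1+\min\{B^2,m/T\}\big)R(c). \tag{6}$$
Both upper bounds now follow from Proposition 3.4. The lower bound is proved in Appendix A.5. ∎

Proposition 3.4 also implies $R(c)\le CQ(c)$. Together with (6), this identifies the minimax regret.

**Corollary 3.5.** *If $m\le T$ or $B\le1$, then $C^{-1}Q(c)\le R(c)\le CQ(c)$ for every $c\in\mathcal C_B$.*

## 4 Decision Making with Estimated Covariances

**General covariances.** The sample Markowitz rule is equivariant under invertible linear changes of the assets. Theorem 3.2 therefore applies, after whitening, at any Gaussian market with $\Sigma\succ0$. It bounds the regret by $C(1+\min\{B^2,m/T\})$ times the minimax regret over all means and all covariances between $\Sigma/2$ and $2\Sigma$. Here $B^2=\sup_{s\in\operatorname{dom}c}s^\top\Sigma s$. No condition number appears.

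**Turnover-constrained portfolios.** Tire et al. (2026) maximize $\mu^\top s-\lambda s^\top\Sigma s$ over the simplex, subject to $\|s-s_{\rm prev}\|_1\le\gamma$. Rescaling $s$ by $2\lambda$ puts this in the form (1), with
$$B\le2\lambda\max_j\sqrt{\Sigma_{jj}}.$$
For their choice $\lambda=0.1$, this is at most one whenever each asset's return has standard deviation at most five. In that case, for one rebalancing decision under i.i.d. Gaussian returns, PtO is within an absolute constant of the minimax regret just described, for all $m$, $T$, $\gamma$ and $s_{\rm prev}$. Their experiments use temporally dependent returns and a different metric, so they fall outside this statement.

**Shrinkage.** Shrinking the covariance helps in many individual markets, but it can be costly for a forecast that must serve all tasks.

**Proposition 4.1.** *Let $m\ge2$, $B\ge2$ and $\alpha\in[0,1]$. The forecast $(\bar r,(1-\alpha)S+\alpha I)$ has price at least $\alpha^2T/C$.*

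At $m=T$, any fixed positive amount of linear shrinkage thus has price $\Omega(T)$, while the singular matrix $S$ has price $O(1)$. The proof is at the end of Appendix A.5.

## 5 Conclusion

For Gaussian mean–variance decisions, we found the sharp dimension-free price of predict-then-optimize when the covariance is known. When the covariance is known only up to a factor of two, we found the order of the price over convex tasks in every parameter regime.

These results concern worst-case regret with unrestricted means. They allow larger gains at particular markets or under strong prior information about the mean. Heavy-tailed returns and multi-period decisions are not covered.

## References

- Abou Hamad, C., et al. (2026). Does end-to-end portfolio optimization always need constrained decision-focused learning? arXiv:2612.02021.
- Bartlett, P., Bousquet, O., Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.*
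- Cai, T., Low, M., Zhao, L. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli.*
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*
- Chen, X., Guntuboyina, A., Zhang, Y. (2017). A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. *Electron. J. Stat.*
- Donti, P., Amos, B., Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS.*
- El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints. *Ann. Statist.*
- Elmachtoub, A., Grigas, P. (2022). Smart "predict, then optimize". *Management Sci.*
- Elmachtoub, A., Lam, H., Zhang, H., Zhao, Y. (2023). Estimate-then-optimize versus integrated-estimation-optimization: A stochastic dominance perspective. Preprint.
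- Fan, J., Zhang, J., Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. *JASA.*
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V., Wieder, U. (2022). Omnipredictors. *ITCS.*
- Gupta, V., Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.*
- Hu, Y., Kallus, N., Mao, X. (2022). Fast rates for contextual linear optimization. *Management Sci.*
- Jagannathan, R., Ma, T. (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. *J. Finance.*
- Kan, R., Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. *J. Financ. Quant. Anal.*
- Kitagawa, T., Tetenov, A. (2018). Who should be treated? *Econometrica.*
- Kleinberg, R., Paes Leme, R., Schneider, J., Teng, Y. (2023). U-calibration: Forecasting for an unknown agent. *COLT.*
- Lecué, G., Mendelson, S. (2013). Learning subgaussian classes: Upper and minimax bounds. Preprint.
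- Ledoit, O., Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.*
- Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis.*
- Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*
- Raiffa, H., Schlaifer, R. (1961). *Applied Statistical Decision Theory.*
- Rakhlin, A., Sridharan, K., Tsybakov, A. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli.*
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.*
- Tire, K., Zhang, Y., Taga, E. O., Oymak, S. (2026). Covariance-aware transformers for quadratic programming and decision making. arXiv:2602.14506.

## A Proofs of Main Results from Section 3

### A.1 Full Proof of Theorem 3.1(c)

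**An auxiliary problem.** Fix $q>0$. We observe $X=y+\xi$, with $\xi\sim N(0,I/m)$, and choose $a$ in the unit ball. The utility is $\langle y,a\rangle-q\|a\|$, whose maximum is $(\|y\|-q)_+$.

The function $\kappa$ increases from $0$ to $\infty$, so there is a unique $\tau_q$ with $\kappa(\tau_q)=q$. Consider the rule that *acts*, taking $a=X/\|X\|$, if $\|X\|^2>1+\tau_q^2$, and otherwise *abstains*, taking $a=0$. Let $G_m(q)$ be its worst-case regret. We claim that
$$\limsup_{m\to\infty}G_m(q)\le G(q):=\sup_{\tau\ge0}\min\{(\tau-q)_+,\ \tau-\kappa(\tau)\}. \tag{7}$$

It suffices to consider sequences with $m\to\infty$ and $\|y\|\to\tau\in[0,\infty]$.

If $\tau<\infty$, the losses are bounded, and in probability
$$\|X\|^2\to1+\tau^2,\qquad \langle y,X\rangle/\|X\|\to\kappa(\tau).$$
For $\tau<\tau_q$, the rule abstains with probability tending to one, and its limiting regret is $(\tau-q)_+$. For $\tau>\tau_q$, it acts, with limiting regret $\tau-\kappa(\tau)$. In each case this is the smaller entry in (7). At $\tau=\tau_q$, the two losses agree.

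If $\tau=\infty$, acting loses
$$\frac{\|y\|}{2}\Big\|\frac y{\|y\|}-\frac X{\|X\|}\Big\|^2\le\frac{2\|\xi\|^2}{\|y\|}.$$
Abstaining loses at most $\|y\|$ and has probability $O(\|y\|^{-2})$. The regret tends to zero, which proves (7).

The derivative of $\tau-\kappa(\tau)$ has the sign of $1-\tau^2-\tau^4$, so its maximum is at $\tau^2=1/\varphi$. Splitting the supremum at $\tau=\sqrt\varphi$ gives a second bound. Thus
$$G(q)\le\varphi^{-5/2}\ \text{ for all }q,\qquad G(q)\le\sqrt\varphi-q\ \text{ for }q\le1. \tag{8}$$

**The tasks.** Let $\ell=\sqrt{m/T}$, and take
$$c(s)=\langle\mu_0,s\rangle+q\ell\|s\|\qquad\text{on }\{\|s\|\le\eta\}.$$
With $s=\eta a$ and $\mu=\mu_0+\ell y$,
$$\frac{U_{\mu,I}(s)}{\eta\ell}=\langle y,a\rangle-q\|a\|-\frac{\eta}{2\ell}\|a\|^2.$$
Also $(\bar r-\mu_0)/\ell$ is distributed as $X$. Hence $\limsup_{\eta\to0}R_I(c)/(\eta\ell)\le G_m(q)$.

**An arbitrary forecaster.** Suppose it uses $T'$ samples, and fix $q<\sigma<\sqrt{T/T'}$. Choose an isotropic Gaussian prior whose posterior covariance is $\sigma^2I/T$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. Therefore some $\mu_0$ satisfies
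$$\mathbb P_{\mu_0}(\|\hat\mu-\mu_0\|>q\ell)\ \ge\ p_m:=\mathbb P(\sigma\|\xi\|>q),$$
and $p_m\to1$.

Use this $\mu_0$ in the task, and let the true mean be $\mu_0$. On the displayed event, the plug-in decision satisfies $\|a\|\to1$ as $\eta\to0$, whatever the value of $\hat\Sigma$. Its loss divided by $\eta\ell$ tends to $q$. By Fatou's lemma,
$$\liminf_{\eta\to0}\frac{\operatorname{Reg}(\hat s_c;\mu_0,I)}{R_I(c)}\ge\frac{q\,p_m}{G_m(q)}.$$
For $T'=T$, take $q$ close to $1$. For $T'\le\alpha T$, take $\varphi^{-5/2}<q<\sigma<\alpha^{-1/2}$. Both claims follow from (7) and (8). ∎

### A.2 Local Perturbations of the Covariance

For a unit vector $u$, define the linear map
$$H(v)=uv^\top+vu^\top-\langle u,v\rangle uu^\top.$$
It satisfies $H(v)u=v$ and $\|H(v)\|_F\le\sqrt2\|v\|$. In particular, $\Sigma_v:=I+H(v)\in\mathcal S$ when $\|v\|^2\le1/8$.

**Lemma A.1.** *Let $v$ be uniform on the sphere of radius $\delta\le1/\sqrt8$ in a $k$-dimensional subspace. Let $\bar v$ be its posterior mean given $T$ samples from $N(\mu,\Sigma_v)$, with $\mu$ fixed. Then $\mathbb E\|\bar v\|^2\le2T\delta^4/k$.*

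*Proof.* Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\big(N(\mu,\Sigma_v)\,\|\,N(\mu,I)\big)\le\tfrac12\|H(v)\|_F^2\le\delta^2.$$
So the mutual information between $v$ and the data is at most $T\delta^2$.

Comparing even moments with those of a Gaussian gives $\log\mathbb Ee^{\langle y,v\rangle}\le\delta^2\|y\|^2/(2k)$. By the variational formula for relative entropy,
$$\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\ge\sup_y\Big\{\langle y,\bar v\rangle-\frac{\delta^2\|y\|^2}{2k}\Big\}=\frac{k\|\bar v\|^2}{2\delta^2}.$$
The expectation of the left side is the mutual information. ∎

From now on $c$ is convex and $R=R(c)$. Write $V(y)=V(y,I)$, and let $s(y)$ be the unique maximizer of $U_{y,I}$. Put
$$\delta_k^2=\tfrac18\min\{1,k/T\}.$$

**Lemma A.2.** *Suppose $s=s(y)\ne0$, and let $u=s/\|s\|$. Let $E$ be any line through the origin or, if $m\ge2$, the subspace $u^\perp$. Let $v$ be uniform on the sphere of radius $\delta_{\dim E}$ in $E$. Then*
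$$\mathbb E\,V(y+bv)-V(y)\le R\qquad\text{for }0\le b\le\|s\|/2.$$

*Proof.* Write $\delta=\delta_{\dim E}$, and define
$$f(v)=V(y,\Sigma_v)-V(y)+\tfrac12s^\top H(v)s.$$
This function is convex and nonnegative, and $f(0)=0$. By (2),
$$\mathbb Ef(v)-\mathbb Ef(\bar v)\le R.$$
We have $\|\bar v\|\le\delta$, and Lemma A.1 gives $\mathbb E\|\bar v\|\le\delta/2$.

Weight the law of the direction $\bar v/\|\bar v\|$ by $\|\bar v\|$. The resulting measure is a multiple of the uniform measure on the unit sphere of $E$. If $E$ is a line, this follows from $\mathbb E\bar v=0$. If $E=u^\perp$, it follows because the prior and the centered observation model are invariant under orthogonal maps fixing $u$. Convexity now gives
$$\mathbb Ef(\bar v)\le\mathbb E\Big[\frac{\|\bar v\|}{\delta}\,f\Big(\frac{\delta\bar v}{\|\bar v\|}\Big)\Big]=\frac{\mathbb E\|\bar v\|}{\delta}\,\mathbb Ef(v)\le\tfrac12\mathbb Ef(v),$$
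where the integrand is zero at $\bar v=0$. Thus $\mathbb Ef(v)\le2R$.

Let $L(h)=V(y)-U_{y,I}(s+h)$. Strong concavity gives $L(h)\ge\|h\|^2/2$, so $\frac12|h^\top H(v)h|\le L(h)$. Define
$$\Psi(x)=\sup_h\{\langle x,h\rangle-L(h)\}=V(y+x)-V(y)-\langle x,s\rangle.$$
Since $H(v)s=\|s\|v$,
$$f(v)=\sup_h\big\{-L(h)-\|s\|\langle v,h\rangle-\tfrac12h^\top H(v)h\big\}\ \ge\ 2\Psi(-\|s\|v/2).$$
By symmetry of $v$, we get $\mathbb E\Psi(\|s\|v/2)\le R$. The function $\Psi$ is convex, nonnegative and zero at the origin, so the bound also holds for smaller multiples of $v$. Since $\mathbb Ev=0$, the lemma follows. ∎

### A.3 Full Proof of Proposition 3.3

We use the following observation three times. If $t\ge R$ and
$$kx\le t+4k^2R\qquad\text{for all integers }k\ge1, \tag{9}$$
then taking $k=\lfloor\sqrt{t/R}\rfloor$ gives $x\le10\sqrt{Rt}$.

**The first inequality.** Apply (5), with $\Sigma=I$, successively to $k^2$ independent increments with law $N(0,I/T)$. Since $R_I(c)\le R$ and $\Gamma_\star<4$,
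$$\mathbb E\,V(\mu+kg/\sqrt T)-V(\mu)\le4k^2R.$$
The left side is at least $kw(A)/\sqrt T-t$. So (9) holds with $x=w(A)/\sqrt T$.

**Restriction to a half-space.** The set $A$ is compact and convex. Let $\rho=\rho(A)$, which we may assume positive. Choose $s_1\in A$ of norm $\rho$, and put
$$u_1=s_1/\rho,\qquad \mathcal H=\{s:\langle u_1,s\rangle\ge\rho/2\},\qquad W(y)=\max_{s\in\mathcal H}U_{y,I}(s).$$
The set $A'=\frac34s_1+\frac14A$ lies in $A\cap\mathcal H$. Since $W(\mu)\le V(\mu)$,
$$W(\mu+x)-W(\mu)\ge\max_{s\in A'}\langle x,s\rangle-t\qquad\text{for all }x. \tag{10}$$

The point $s_1$ satisfies the half-space constraint strictly. Hence for each $y$ there is a Lagrange multiplier $\nu\ge0$ such that $y'=y+\nu u_1$ satisfies
$$s(y')\in\mathcal H,\qquad W(y)=V(y')-\nu\rho/2.$$
Weak duality gives $W(y+x)\le V(y'+x)-\nu\rho/2$. Therefore
$$\|s(y')\|\ge\rho/2,\qquad W(y+x)-W(y)\le V(y'+x)-V(y')\quad\text{for all }x. \tag{11}$$
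Thus Lemma A.2 transfers to $W$ at every $y$, with the same scale $b:=\rho/4$.

**The second inequality.** By (11) and Lemma A.2 for lines, every $y$ and every unit vector $z$ satisfy
$$\tfrac12\big[W(y+b\delta_1z)+W(y-b\delta_1z)\big]-W(y)\le R.$$
A second difference with step $k$ is a sum of second differences with step one, with weights $k-|i|$ for $|i|<k$. These weights add up to $k^2$. Hence
$$\tfrac12\big[W(y+kb\delta_1z)+W(y-kb\delta_1z)\big]-W(y)\le k^2R. \tag{12}$$
Take $y=\mu$, and take $z$ along a diameter of $A$. Then (10) gives (9) with $x=b\delta_1\operatorname{diam}(A)/8$. Since $\delta_1=1/\sqrt{8T}$, this proves the second inequality.

By convexity, (12) also implies, for all $x$ and $y$,
$$\tfrac12[W(y+x)+W(y-x)]-W(y)\le\Big(1+\frac{\|x\|}{b\delta_1}\Big)^2R. \tag{13}$$

**The third inequality.** Let $a=\frac14\sqrt{m/M}$, and let $\zeta$ be uniform on the sphere of radius $ab/2$ in $\mathbb R^m$. We claim that
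$$\mathbb E\,W(y+\zeta)-W(y)\le2R\qquad\text{for all }y. \tag{14}$$

Fix $y$ and let $u=s(y')/\|s(y')\|$. Split $2\zeta=\zeta_\parallel+\zeta_\perp$ into its components along $u$ and in $u^\perp$.

The vector $\zeta_\parallel$ is symmetric, and
$$\mathbb E\|\zeta_\parallel\|^2=\frac{b^2}{16M}\le\frac{(b\delta_1)^2}{2}.$$
So (13) gives $\mathbb EW(y+\zeta_\parallel)-W(y)\le3R$.

If $m=1$, then $\zeta_\perp=0$. If $m\ge2$, then conditionally on its norm, $\zeta_\perp$ is uniform on a sphere in $u^\perp$ of radius at most $ab\le b\delta_{m-1}$. So (11) and Lemma A.2 give $\mathbb EW(y+\zeta_\perp)-W(y)\le R$. Averaging the two bounds proves (14), by convexity of $W$.

Now let $Y$ be a sum of $k^2$ independent copies of $\zeta$. Iterating (14) gives
$$\mathbb EW(\mu+Y)-W(\mu)\le2k^2R.$$
Direct expansion gives $\mathbb E\|Y\|^2=(kab/2)^2$ and $\mathbb E\|Y\|^4\le3(kab/2)^4$. Hölder's inequality then gives $\mathbb E\|Y\|\ge kab/(2\sqrt3)$. Since $Y$ is rotation invariant,
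$$\mathbb E\max_{s\in A'}\langle Y,s\rangle=\frac{w(A)}4\cdot\frac{\mathbb E\|Y\|}{\mathbb E\|g\|}\ge\frac{k\rho\,w(A)}{128\sqrt{3M}}.$$
By (10), inequality (9) holds with $x=\rho\,w(A)/(128\sqrt{3M})$. ∎

### A.4 Full Proof of Proposition 3.4

Constants in this proof may depend on $K$. Let $X$ be the matrix with rows $x_i^\top$. We use two published results.

- **(F1) Talagrand's comparison theorem** (Talagrand, 2014; see Liaw et al., 2017, for the tail form). Suppose a process on a compact set $\mathcal A\subset\mathbb R^m$ satisfies $\|Z_h-Z_{h'}\|_{\psi_2}\le L\|h-h'\|$. Then, with probability at least $1-2e^{-\lambda^2}$,
$$\sup_{h,h'\in\mathcal A}|Z_h-Z_{h'}|\le CL\big(w(\mathcal A)+\lambda\operatorname{diam}\mathcal A\big).$$
- **(F2) Matrix deviation** (Liaw et al., 2017). The process $Z_h=\|Xh\|-\sqrt T\|h\|$ satisfies the increment condition in (F1) with $L=CK^2$.

Since $\operatorname{diam}\mathcal A\le\sqrt{2\pi}\,w(\mathcal A)$, the supremum in (F1) has $L^8$ norm at most $CLw(\mathcal A)$.

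**Localization.** Let $s^\star$ maximize $U=U_{\mu,\Sigma}$. Then $\mu-\Sigma s^\star\in\partial c(s^\star)$, so
$$U(s^\star)-U(s)=\tfrac12(s-s^\star)^\top\Sigma(s-s^\star)+d(s),$$
where
$$d(s)=c(s)-c(s^\star)-\langle\mu-\Sigma s^\star,s-s^\star\rangle\ge0.$$
For $\mu'=\mu-(\Sigma-I)s^\star$, the same formula holds for $U_{\mu',I}$, with $I$ in place of $\Sigma$ and the same $d$. Since $I\preceq2\Sigma$,
$$\{s:U(s^\star)-U(s)\le t\}\subset A:=A_{\mu',2t}.$$
Write $\rho=\rho(A)$ and $w=w(A)$.

Let $\hat U$ be the forecast utility. We regard $\hat U-U$ as a quadratic polynomial, since $c$ cancels. Suppose $U(s^\star)-U(\hat s)>t$. The function $U$ is continuous on the segment from $s^\star$ to $\hat s$, so some point $s$ of this segment has $U(s^\star)-U(s)=t$. Concavity gives $\hat U(s)\ge\hat U(s^\star)$. Therefore
$$\mathbb P\big(U(s^\star)-U(\hat s)>t\big)\le\mathbb P(N\ge t),\qquad N:=\max_{s\in A}\big[(\hat U-U)(s)-(\hat U-U)(s^\star)\big]. \tag{15}$$

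**The sample covariance.** Let $\bar x$ and $S_x$ be the sample mean and covariance of the $x_i$. Put
$$p=\Sigma^{1/2}s^\star,\qquad \mathcal A=\Sigma^{1/2}(A-s^\star).$$
Then $0\in\mathcal A$, and $p$ and all points of $\mathcal A$ have norm at most $C\rho$. The Sudakov–Fernique inequality gives $w(\mathcal A)\le\sqrt2\,w$. We have
$$N=\max_{h\in\mathcal A}\Big[\langle\bar x,h\rangle-p^\top(S_x-I)h+\tfrac12\big(\|h\|^2-h^\top S_xh\big)\Big].$$
We bound the three terms in turn.

*First term.* The vector $\sqrt T\bar x$ is sub-Gaussian. By (F1), $N_1:=\max_{\mathcal A}|\langle\bar x,h\rangle|$ satisfies $\|N_1\|_{L^8}\le Cw/\sqrt T$.

*Second term.* We may assume $p\ne0$. Put
$$u=\frac p{\|p\|},\qquad Y=\frac{X^\top Xu-Tu}{\sqrt T+\|Xu\|}.$$
Let $z$ be a unit vector. For $\lambda\le4\sqrt T$, Bernstein's inequality for the products $\langle x_i,u\rangle\langle x_i,z\rangle$ gives
$$\mathbb P(|\langle Y,z\rangle|>\lambda)\le2e^{-\lambda^2/C}.$$
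For $\lambda>4\sqrt T$, the same bound follows from (F2) and $|\langle Y,z\rangle|\le\|Xz\|+\sqrt T$. Hence (F1) applies to $h\mapsto\langle Y,h\rangle$. Now
$$p^\top(S_x-I)h=\|p\|\,\frac{\sqrt T+\|Xu\|}{T}\,\langle Y,h\rangle-\langle\bar x,p\rangle\langle\bar x,h\rangle.$$
By Hölder's inequality, the maximum of its absolute value over $\mathcal A$ has $L^4$ norm at most $C\rho w/\sqrt T$.

*Third term.* Let
$$N_2=N_1+\max_{h\in\mathcal A}\Big|\frac{\|Xh\|}{\sqrt T}-\|h\|\Big|.$$
By (F1) and (F2), $\|N_2\|_{L^4}\le Cw/\sqrt T$. The triangle inequality gives $(h^\top S_xh)^{1/2}\ge\|h\|-N_2$. Using $a^2-b^2\le2a(a-b)$, we bound the third term by $\|h\|N_2\le C\rho N_2$.

Since $N\ge0$, these bounds give $\|N\|_{L^4}\le C(1+\rho)w/\sqrt T$. For $t\ge Q>Q(c)$, this is at most $C\sqrt{Qt}$. By (15) and Markov's inequality, the regret is at most
$$Q+\int_Q^\infty\frac{CQ^2}{t^2}\,dt\le CQ.$$
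Let $Q\downarrow Q(c)$.

**The identity forecast.** For $(\bar r,I)$, we have $\hat U(s)-U(s)=\langle\bar r-\mu,s\rangle+\frac12s^\top(\Sigma-I)s$. Since $\|\Sigma-I\|_{\rm op}\le1$,
$$N\le N_1+\rho\operatorname{diam}(A).$$
Proposition 3.3 gives $\|N\|_{L^4}\le C\sqrt{TRt}$ for $t\ge R$. The same integration, with $TR$ in place of $Q$, completes the proof. ∎

### A.5 Full Proof of the Lower Bound in Theorem 3.2

Every price is at least one, so we may assume $m\ge2$ and $B\ge2$. Fix a forecaster with finite price $\Gamma$, and a unit vector $u$. Put
$$\beta=B/2,\qquad s_0=\beta u,\qquad \theta=\mu-\Sigma s_0,\qquad \hat\theta=\hat\mu-\hat\Sigma s_0.$$
A subscript $E$ denotes orthogonal projection onto a nonzero subspace $E$.

**Reduction to estimation.** We claim that every estimator $\tilde\theta$ and every $E$ satisfy
$$\sup_{\mu,\,\Sigma\in\mathcal S}\mathbb E\|\hat\theta_E-\theta_E\|^2\ \le\ \Gamma\sup_{\mu,\,\Sigma\in\mathcal S}\mathbb E\|\tilde\theta_E-\theta_E\|^2. \tag{16}$$

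Let $\mathcal K$ be a full-dimensional centered cube in $E$, contained in the ball of radius $\varepsilon\le B/2$. Take
$$c(s_0+h)=\tfrac\Lambda2\|h\|^2\qquad\text{for }h\in\mathcal K,$$
and $c=+\infty$ elsewhere. Then $c\in\mathcal C_B$. Up to a constant, the utility is $\langle\theta,h\rangle-\frac12h^\top(\Sigma+\Lambda I)h$.

Consider the rule that maximizes $\langle\tilde\theta,h\rangle-\frac\Lambda2\|h\|^2$ on $\mathcal K$. This objective is $\Lambda$-strongly concave. It differs from the utility by a function that is Lipschitz on $\mathcal K$ with constant $L=\|\tilde\theta_E-\theta_E\|+2\varepsilon$. The rule therefore loses at most $\max_x(Lx-\Lambda x^2/2)=L^2/(2\Lambda)$. Hence
$$2\Lambda R(c)\le\sup_{\mu,\,\Sigma\in\mathcal S}\mathbb E\big(\|\tilde\theta_E-\theta_E\|+2\varepsilon\big)^2.$$

Now fix the true parameter and the forecast, and let $\Lambda\to\infty$. The true and plug-in maximizers eventually lie in the relative interior of $\mathcal K$. They equal $\theta_E/\Lambda+O(\Lambda^{-2})$ and $\hat\theta_E/\Lambda+O(\Lambda^{-2})$. Thus $2\Lambda$ times the plug-in loss tends to $\|\hat\theta_E-\theta_E\|^2$. Fatou's lemma, followed by $\varepsilon\to0$, proves (16).

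**Two competitors.** Along any line, the estimator $\bar r-Ss_0$ has mean squared error at most $C(1+\beta^2)/T$. On the whole space, the estimator $\bar r-s_0$ has mean squared error at most $2m/T+\beta^2$.

Specialize to $\mu=0$ and $\Sigma=\Sigma_v$, where $v\in u^\perp$ and $\|v\|=\delta:=1/\sqrt8$. Then $\theta_{u^\perp}=-\beta v$. Put $\hat v=-\hat\theta_{u^\perp}/\beta$. Apply (16) with $E=\operatorname{span}(v)$ and with $E=u^\perp$. Since $\beta\ge1$, every such $v$ satisfies
$$\mathbb E_v\langle\hat v-v,v/\delta\rangle^2\le\frac{C_0\Gamma}{T},\qquad \mathbb E_v\|\hat v-v\|^2\le\Gamma\Big(1+\frac{2m}{T\beta^2}\Big), \tag{17}$$
where $C_0$ is an absolute constant.

**The conflict.** If $C_0\Gamma/T>\delta^2/4$, then $\Gamma\ge T/C$ and we are done. Otherwise the first inequality in (17) gives $\mathbb E_v\langle\hat v,v\rangle\ge\delta^2/2$ for every $v$.

Draw $v$ uniformly from the sphere of radius $\delta$ in $u^\perp$. By Cauchy–Schwarz and Lemma A.1,
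$$\frac{\delta^4}4\le\big(\mathbb E\langle\hat v,v\rangle\big)^2=\big(\mathbb E\langle\hat v,\bar v\rangle\big)^2\le\mathbb E\|\hat v\|^2\cdot\frac{2T\delta^4}{m-1}.$$
Combining this with the second inequality in (17) and $\Gamma\ge1$, we obtain
$$\frac{m-1}{8T}\le\mathbb E\|\hat v\|^2\le C\Gamma\Big(1+\frac m{T\beta^2}\Big).$$
Hence $\Gamma\ge C^{-1}\min\{m/T,B^2\}$. Together with the first case and $\Gamma\ge1$, this proves the lower bound. ∎

**Proof of Proposition 4.1.** For the shrinkage forecast, $\mathbb E_v\hat v=(1-\alpha)(1-1/T)\,v$. Its bias along $v/\delta$ has magnitude at least $\alpha\delta$. The first inequality in (17) gives $\alpha^2\delta^2\le C_0\Gamma/T$. ∎
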